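# Subprocess Constraints as Fault-Tolerant Memory: Sharp Accuracy Exponents for Planning and Learning with Many Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A subprocess-constrained Markov decision process (S-CMDP) bounds the expected onward cost after every reachable history. Gan and Mandal gave an approximation scheme for one cost and a known model, and left open the cases of many costs and unknown models. We determine how time and samples depend on the tolerance $\delta$ when the number $d$ of costs is unrestricted and the discount factor is any fixed rational. For every $\eta>0$, no deterministic planner runs in time $\exp((d+\delta^{-2})^{1-\eta})$ times a polynomial in the input size. This needs no complexity assumption, and the exponent of $\delta$ is optimal. With a generative model, $\widetilde O(|S||A|\delta^{-4})$ samples suffice, with polylogarithmic dependence on $d$, provided that transition supports are known or every state admits a feasible policy. Conversely, some two-action instances with known supports need $|S|\delta^{-4+\eta}$ samples. Both lower bounds come from one construction, in which subprocess constraints preserve almost $\delta^{-2}$ bits forever, although the policy may violate every constraint by $\delta$ at every step.

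## 1 Introduction

A deployed controller usually has many requirements to meet, and its environment is usually known only through data. Classical constrained MDPs (CMDPs) cope well with both facts. Each requirement adds one row to a linear program (Altman, 1999), and a CMDP with one constraint can be learned to accuracy $\delta$ at the rate $\delta^{-2}$ (Vaswani et al., 2022).

Those guarantees refer to the initial state only. Gan and Mandal (2026) introduced S-CMDPs, in which the cost bound must hold again after every reachable history. Their value-set iteration (VSI) algorithm finds a near-optimal policy that violates each bound by at most $\delta$. It needs the transition kernel, and its grid has size exponential in the number of costs. They propose removing these two limitations as the next steps.

There is a reason to expect the tolerance to help. A constraint imposed in the past acts on the present as a promise about future costs. A policy that may break its promises by $\delta$ at each step seems able to wear them down, so that only the recent past matters. We show that this intuition is false, and we measure by how much.

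### 1.1 Our Work and Contributions

Fix a rational discount factor and any $\eta\in(0,1)$.

- We build a **fault-tolerant memory** out of subprocess constraints (Theorem 4). A two-action S-CMDP of polynomial size can simulate a game on $K$ bits for an unlimited time, with $d$ and $\delta^{-2}$ both at most $K^{1+\eta}$.

- We derive an **unconditional lower bound for planning** (Theorem 5). Deterministic algorithms need time exponential in $(d+\delta^{-2})^{1-\eta}$ in the worst case, and approximate feasibility is EXPTIME-complete with $1/\delta$ in unary. The exponential dependence of VSI on $d$ is therefore essentially unavoidable. A standard sparsification argument shows that the exponent of $\delta$ is optimal (Proposition 9).

- We show that **the sample exponent is four**. With known supports, or with a feasible policy from every state, $\widetilde O(|S||A|\delta^{-4})$ samples suffice (Theorem 11). Some two-action instances with known supports and $\mathrm{poly}(1/\delta)$ states and costs need $|S|\delta^{-4+\eta}$ samples (Theorem 6).

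### 1.2 Related Work

The closest work is Gan and Mandal (2026), whose hardness result concerns stationary policies. Zhang et al. (2022) give efficient algorithms for a single onward constraint. Gan and Majumdar (2025) develop VSI for correlated equilibria, with running time exponential in the number of players in general. Brázdil et al. (2006) prove undecidability and EXPTIME-completeness results for MDPs with exactly satisfied branching-time specifications. Our lower bounds allow arbitrary policies and a tolerance in every constraint.

With a generative model, the minimax rate is $\widetilde\Theta(|S||A|(1-\gamma)^{-3}\delta^{-2})$ for MDPs (Azar et al., 2013) and for CMDPs with one relaxed constraint (Vaswani et al., 2022). Recent work treats online CMDPs (Liu et al., 2026) and chance constraints (Lu and Yi, 2026), with constraints evaluated at the start. Gan et al. (2023) learn history-dependent policies under incentive constraints over a finite horizon. For S-CMDPs, estimating every transition distribution in total variation takes order $|S|^2|A|\delta^{-2}$ samples.

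We borrow several techniques. Storing data by repeatedly correcting a code goes back to Taylor (1968). Our code is a product code (Elias, 1954), and Lemma 2 is a fractional-distance bound in the spirit of Feldman et al. (2005). Lemma 1 uses the fourth moment method (Berger, 1997) to obtain a representation like that of Kashin (1977). Sparsification by sampling is due to Maurey; see Lipton et al. (2003) and Barman (2015) for algorithmic uses. Our learner uses multiplicative weights as in Hardt and Rothblum (2010), and reuses data until a test fails as in Dwork et al. (2015).

## 2 The Multi-Cost S-CMDP Model

An instance $M$ has finite sets $S$ and $A$ of states and actions, an initial state $s_0$, a kernel $p$, and a discount factor $\gamma\in(0,1)$. It has a reward $r$ and costs $c_1,\dots,c_d$, all mapping $S\times A$ to $[-1,1]$, and thresholds $\theta_i:S\to\mathbb R$. Write $H=1/(1-\gamma)$, and let $|M|$ be the length of the explicit binary encoding.

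A policy $\pi$ maps histories to action distributions. Let $V_r^\pi(h)$ and $V_i^\pi(h)$ be the expected discounted onward reward and $i$-th cost given $h$, and let $s_h$ be the last state of $h$.

**Definition 1.** A policy is *$\delta$-feasible* if $V_i^\pi(h)\le\theta_i(s_h)+\delta$ for all $i$ and all histories $h$ of positive probability. It is *feasible* if it is $0$-feasible. It is *$(\epsilon,\delta)$-optimal* if it is $\delta$-feasible and $V_r^\pi(s_0)\ge V_r^{\pi'}(s_0)-\epsilon$ for every feasible $\pi'$.

We take $\delta\in(0,1]$, and call an instance feasible if it has a feasible policy.

A *learner* knows everything except $p$. It may adaptively query pairs $(s,a)$ for independent samples from $p(\cdot\mid s,a)$, and must succeed with probability $1-\beta$. The notation $\widetilde O$ hides factors polylogarithmic in $|S|,|A|,d,H,1/\delta$ and $1/\beta$.

No bounded number of samples can exclude an extremely rare transition to a state where the constraints cannot be met. Learning therefore needs an assumption of the following kind.

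**Assumption A (no hidden traps).** The learner is given sets $\Gamma(s,a)\supseteq\operatorname{supp}p(\cdot\mid s,a)$, and a feasible policy exists from every state in $\Gamma(s,a)\setminus\operatorname{supp}p(\cdot\mid s,a)$.

This holds if the supports are known. It also holds with $\Gamma\equiv S$ if every state admits a feasible policy.

## 3 Why Doesn't Tolerance Erase the Past?

We first store a vector in the onward costs, subject to noise at each step. We then remove the noise. All proofs appear in Appendix A.

### 3.1 Onward Costs as a Noisy Register

Let $k\ge16$ be a power of $4$. A *register* is a vector $x=(x_0,\dots,x_k)$, and $\circ$ denotes the coordinatewise product. Fix a finite set $\mathcal G$ of vectors of $\ell_1$-norm at most $1$ that contains the signed unit vectors.

**Definition 2.** A *register system* is a finite set of nodes, one of them initial. Each node $q$ has:

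- a successor $\mathrm{next}(q,a,i)$ for each action $a\in\{\pm1\}$ and each *side* $i\in\{1,2\}$;
- a sign vector $\sigma_q\in\{\pm1\}^{k+1}$;
- a set of *tests* $\langle g,x\rangle\le\tau$, with $g\in\mathcal G$.

In the intended execution, the register must pass the tests at $q$. The controller then picks an action, an adversary picks a side, and the register becomes $\sigma_q\circ x$.

Let $N=k^4$. Choose $u^1,\dots,u^N\in\{\pm1\}^{k+1}$ such that $u^j_0=1$ and, for uniform $j$, the other coordinates are unbiased and 4-wise independent. For example, take one bit of each value of a polynomial of degree at most three over $\mathbb F_k$. Each node also has a distribution $P^q$ on $[N]$ with all $P^q_j\ge 7/(8N)$. It is uniform unless stated otherwise.

**The S-CMDP.** The states are the pairs $(q,b)$ with $b\in\mathbb Z_3$, the *market states* $(\sigma_q,b,j)$, and an absorbing sink. Play starts at the initial node with $b=0$. Under action $a$, state $(q,b)$ moves to

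- $(\mathrm{next}(q,a,i),b+i)$ with probability $1/3$, for each side $i$;
- $(\sigma_q,b,j)$ with probability $P^q_j/3$, for each $j$.

Market states move to the sink. We write $hai$ for the extension of $h$ by action $a$ and side $i$.

Define a payoff $y(s,a)$ consisting of three *banks* $y_0,y_1,y_2\in\mathbb R^{k+1}$. It vanishes outside market states. Action $a$ at $(\sigma,b,j)$ yields
$$y_b=a\,u^j,\qquad y_{b+1}=y_{b+2}=-\tfrac{\gamma}{3}\,a\,\sigma\circ u^j .$$
There is one cost $\langle g,y_b\rangle$ for each $g\in\mathcal G$ and $b\in\mathbb Z_3$, so $d=3|\mathcal G|$. Rewards are zero.

Let $Y(h)$ be the onward value of $y$, and put $\alpha=\gamma/(6\sqrt k)$. The thresholds at $(q,b)$ impose
$$\langle g,Y_b\rangle\le\alpha\tau\ \text{ for each test of }q,\qquad Y_{b+1}=Y_{b+2}=0 .$$
All remaining thresholds equal $1$ and cannot be violated.

For a history $h$ ending at $(q,b)$, define its register to be $x(h)=Y_b(h)/\alpha$. Let $w_j(h)\in[-1,1]$ be the expected market action, conditional on moving from $h$ to market $j$. Put
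$$\mu(h)=\sum_jP^q_j\,w_j(h)\,u^j,\qquad \nu=30\,\delta\sqrt k/\gamma^2 .$$

**Lemma 1 (Noisy register).**

(a) *Suppose that, for some initial register of Euclidean norm at most $\sqrt k$, the controller can pass all tests forever in the intended execution. Then the S-CMDP is feasible.*

(b) *Let $\pi$ be $\delta$-feasible and let $h$ be a reachable history at node $q$. Then $x(h)$ violates each test of $q$ by at most $\nu$, and $\|2\sqrt k\,\mu(h)-x(h)\|_\infty\le\nu$.*

(c) *In the setting of (b), let $\psi$ be an affine function whose linear part has $\ell_1$-norm at most $1$. For each side $i$, some action $a$ with $\pi(a\mid h)>0$ satisfies*
$$\psi(x(hai))\le\psi(\sigma_q\circ x(h))+\nu .$$

Thus almost $\delta^{-2}$ coordinates can be stored with small noise per step. Left alone, the noise can still erase them in about $1/\nu$ steps.

### 3.2 Repair by Conditioning

Linear tests cannot by themselves restore a codeword, since they accept every mixture of codewords. We therefore ask the policy to announce one coordinate. A wrong announcement will force many errors, so conditioning on the correct one reduces the error. The constraints apply after every history, and hence also after this conditioning.

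**The code.** Let $n\ge16$ be a fixed power of $4$. By the Gilbert–Varshamov bound, there is a binary linear code $C_0\subseteq\{\pm1\}^n$ of dimension $n/2$ and distance at least $n/16$. Let $C$ be its $m$-th tensor power: the sign arrays on $[n]^m$ whose axis-parallel lines all lie in $C_0$. Put
$$k=n^m,\qquad K=(n/2)^m,\qquad L=16^m,\qquad \rho=\frac1{4L},\qquad t=\log_2k .$$
The code $C$ has $2^K$ words, and distinct words differ in at least $k/L$ positions. Order the positions so that the first $K$ carry the message. Flipping message bit $i$ then multiplies the word by a fixed codeword $\sigma^i$. We give a codeword the zeroth coordinate $0$ when it is used as a register, and $1$ when it is used as a sign vector.

For $\omega\in C$, define the errors
$$e_j^\omega(x)=\frac{1-\omega_jx_j}{2},\qquad e^\omega(x)=\frac1k\sum_{j=1}^ke_j^\omega(x).$$
Every node carries the following *common tests*: $x_0=0$, $|x_j|\le1$ for all $j$, and
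$$\frac1{16}\,e_j^\omega(x)\le\frac1n\sum_{j'\in\ell}e_{j'}^\omega(x)\qquad\text{for all lines }\ell,\ j\in\ell,\ \omega\in C. \tag{1}$$
Every codeword passes them, by the distance of $C_0$. The linear part of (1) has $\ell_1$-norm below $1$, and it depends on $\omega$ only through $\omega|_\ell\in C_0$. Hence $d=O(k\log k)$ for fixed $n$.

From now on we assume
$$\delta\le\delta_0:=\frac{\gamma^2}{480\,L^2(t+5)\sqrt k},\qquad\text{equivalently}\qquad (t+5)\,\nu\le\rho^2. \tag{2}$$

**Lemma 2 (Errors spread).** *Suppose $x$ violates each common test by at most $\nu$. If $\omega\in C$ and $\omega_jx_j\le-1+\nu$, then*
$$e^\omega(x)>e^\omega(x)-\rho\,e_j^\omega(x)>\rho .$$

**The repair block.** A *block* begins with a complete binary tree of depth $t$, in which the side selects the child. At leaf $j\in[k]$, action $a$ leads to an *announcement node* with the extra test $ax_j\ge1$. All announcement nodes of the block lead to its *exit*. All sign vectors before the exit are all ones.

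**Lemma 3 (Repair).** *Let $\pi$ be $\delta$-feasible, and let $h$ be a reachable history at the root of a block with $e^\omega(x(h))\le\rho$. Then $h$ has a reachable extension $h'$ through the block to its exit with $e^\omega(x(h'))\le\rho-2\nu$.*

Each repair pays for two further steps, which suffices for one instruction of the following game.

**Definition 3.** A *Boolean program* acts on $K$ bits, initially zero. It is a finite graph of instructions of five kinds:

- $\mathsf{flip}(i)$ flips bit $i$ and has one successor;
- $\mathsf{read}(i)$ has two successors, selected by bit $i$;
- $\mathsf{choose}$ has two successors, selected by the controller;
- $\mathsf{branch}$ has two successors, selected by the adversary;
- $\mathsf{fail}$ ends the game.

The controller *wins* if it can avoid $\mathsf{fail}$ forever.

**Theorem 4 (Fault-tolerant simulation).** *Fix a rational $\gamma\in(0,1)$ and $\eta>0$. Given a Boolean program on sufficiently many bits $K$, one can construct a two-action S-CMDP and a rational $\delta_0$, in time polynomial in $K$ and the program length, such that:*

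1. *$d\le K^{1+\eta}$ and $\delta_0^{-2}\le K^{1+\eta}$;*
2. *if the controller wins, there is a feasible policy;*
3. *if the controller does not win, there is no $\delta_0$-feasible policy.*

## 4 Lower Bounds: Two Uses of One Memory

### 4.1 Time

Boolean programs can run alternating Turing machines with $K$ bits of tape. These are as powerful as deterministic machines running for $2^{\Theta(K)}$ steps, so the time hierarchy theorem applies.

**Theorem 5.** *Fix a rational $\gamma\in(0,1)$ and $\eta\in(0,1)$. No deterministic algorithm, given $\delta$ and a feasible two-action instance $M$, computes the initial action distribution of a $(1/2,\delta)$-optimal policy in time*
$$\exp\!\big((d+\delta^{-2})^{1-\eta}\,\mathrm{polylog}\,|M|\big).$$
*Moreover, with $1/\delta$ given in unary, it is EXPTIME-complete to distinguish feasible instances from instances with no $\delta$-feasible policy.*

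### 4.2 Samples

Now let the adversary write an arbitrary codeword, and then send the process to a node whose market distribution is unknown. One policy must deliver each of $2^K$ possible promises through that market. Some promise aligns with the learner's estimation error and exposes it. The learner must therefore identify $K$ bits about each such node, while a sample reveals little more than $\delta^2$ bits.

**Theorem 6.** *Fix $\gamma\in(0,1)$ and $\eta>0$. For every sufficiently small $\delta$, there is a family of feasible two-action instances with $d\le\delta^{-2}$ and $|S|\le\delta^{-12}$ such that:*

1. *the instances differ only in their transition probabilities, and have the same supports;*
2. *any learner that makes at most $T$ queries, and returns a $\delta$-feasible policy with probability at least $2/3$ on each instance, has $T\ge|S|\,\delta^{-4+\eta}$.*

## 5 Sparse VSI for Matching Upper Bounds

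### 5.1 Planning on a Sparse Net

In this section we multiply all values by $1-\gamma$. Let $\phi(s,a)=(r,c_1,\dots,c_d)(s,a)$, with coordinates indexed from $0$. Every normalized value vector lies in the convex hull $\mathcal C$ of the vectors $\phi(s,a)$. Let $\mathcal V^\star(s)$ be the set of normalized value vectors of feasible policies from $s$. Distances between vectors are in $\ell_\infty$. Put
$$B=\ln(4(d+1))\cdot\ln(4|S||A|),\qquad \xi=\delta/(17H^2).$$

**Lemma 7 (Maurey's sparsification).** *For $\zeta\in(0,1]$, there are explicit sets $G_\zeta\subseteq\mathcal C$ and $\Lambda_\zeta\subseteq\{\lambda:\|\lambda\|_1\le1\}$, each of size $\exp(O(B/\zeta^2))$, such that:*

1. *every point of $\mathcal C$ is within $\zeta$ of $G_\zeta$;*
2. *for every $\|\lambda\|_1\le1$, some $\lambda'\in\Lambda_\zeta$ satisfies $|\langle\lambda-\lambda',v\rangle|\le\zeta$ for all $v\in\mathcal C$.*

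We run VSI on $G_\xi$ with a *model* $\tilde p$, meaning any kernel supported on the sets $\Gamma(s,a)$. Given sets $W(s)\subseteq G_\xi$, call $a$ *available* at $s$ if $W(s')\ne\varnothing$ for all $s'\in\Gamma(s,a)$. For an available action, define
$$Q_{\tilde p}(W;s,a)=\sum_{s'\in\Gamma(s,a)}\tilde p(s'\mid s,a)\operatorname{Conv}W(s').$$

> **Algorithm 1: $\mathtt{SparseVSI}(\tilde p)$.**
>
> 1. Set $W^0(s)=\{g\in G_\xi: g_i\le(1-\gamma)\theta_i(s)+\xi\text{ for }i=1,\dots,d\}$.
> 2. Keep $g\in W^l(s)$ in $W^{l+1}(s)$ if some distribution $\bar\pi$ on available actions and some points $v_a\in Q_{\tilde p}(W^l;s,a)$ satisfy
> $$\Big\|g-\sum_a\bar\pi(a)\big((1-\gamma)\phi(s,a)+\gamma v_a\big)\Big\|_\infty\le7\xi. \tag{3}$$
> 3. Repeat Step 2 until nothing changes, and return the final sets $W$.

The run depends on the model only through expectations of the functions
$$f_{l,\lambda}(s)=\max_{w\in W^l(s)}\langle\lambda,w\rangle,\qquad\|\lambda\|_1\le1,$$
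where the maximum of an empty set is taken to be $-1$.

**Definition 4.** A model $\tilde p$ is *faithful* if the functions from its own run satisfy
$$\big|\mathbb E_{\tilde p(\cdot\mid s,a)}f_{l,\lambda}-\mathbb E_{p(\cdot\mid s,a)}f_{l,\lambda}\big|\le3\xi\qquad\text{for all }s,a,l\text{ and }\lambda\in\Lambda_\xi .$$

**Lemma 8.** *Suppose Assumption A holds and $\tilde p$ is faithful.*

(a) *For every $l$ and every available action, $Q_{\tilde p}(W^l;s,a)$ and $Q_p(W^l;s,a)$ are at Hausdorff distance at most $5\xi$.*

(b) *$W(s)$ contains every point of $G_\xi$ within $\xi$ of a point of $\mathcal V^\star(s)$.*

(c) *Fix a decomposition (3) for each $s$ and $g\in W(s)$. Suppose that for each $v_a$ in these decompositions we have a randomized rule mapping $s'\in\Gamma(s,a)$ to $W(s')$, whose mean under $p(\cdot\mid s,a)$ is within $9\xi$ of $v_a$. If $W(s_0)\neq\varnothing$, these rules define a $(\delta,\delta)$-optimal policy.*

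The true kernel is faithful, which gives the counterpart of Theorem 5.

**Proposition 9.** *For a known kernel, one can compute a $(\delta,\delta)$-optimal policy, or correctly report that no feasible policy exists, in time $\mathrm{poly}(|M|)\cdot\exp(O(BH^4\delta^{-2}))$.*

### 5.2 Learning a Faithful Model

A faithful model need not be close to $p$ in total variation. We find one by correcting the model whenever its own run exposes an error. The next lemma shows that checking an entire run is cheap, although it involves exponentially many functions.

**Lemma 10.** *Fix a decreasing sequence $(W^l)$ as above and a distribution $P$ on $S$. With probability $1-\beta'$, the empirical distribution $\widehat P$ of $n_1\ge2$ samples satisfies*
$$\sup_{l,\ \|\lambda\|_1\le1}\big|\mathbb E_{\widehat P}f_{l,\lambda}-\mathbb E_Pf_{l,\lambda}\big|=O\!\left(\frac{\sqrt B\,\ln n_1+\sqrt{\ln(1/\beta')}}{\sqrt{n_1}}\right).$$

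> **Algorithm 2: learning an S-CMDP.**
>
> 1. Let each $\tilde p(\cdot\mid s,a)$ be uniform on $\Gamma(s,a)$. Give each pair a batch of $n_1=\widetilde O(\xi^{-2})$ samples.
> 2. Run $\mathtt{SparseVSI}(\tilde p)$. A pair *fails* if, for some $f=\pm f_{l,\lambda}$ with $\lambda\in\Lambda_\xi$, its batch mean of $f$ exceeds its model mean by more than $2\xi$.
> 3. If some pair fails, take the first one. Multiply its model distribution by $1+\xi f/2$ and normalize. Replace its batch by a fresh one and return to Step 2. Abort if a pair would be updated more than $J=\lceil4\xi^{-2}\ln|S|\rceil$ times.
> 4. For $\lambda\in\Lambda_\xi$ and nonempty $W(s')$, fix a maximizer $w_\lambda(s')$ of $\langle\lambda,\cdot\rangle$ over $W(s')$. For each available pair, estimate the means of all $w_\lambda$ from $n_2=\widetilde O(\xi^{-4})$ fresh samples.
> 5. For each $v_a$, take the mixture of the rules $w_\lambda$ whose estimated mean is closest to $v_a$. Return the policy of Lemma 8(c).

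**Theorem 11.** *On every feasible instance satisfying Assumption A, Algorithm 2 returns a $(\delta,\delta)$-optimal policy with probability at least $1-\beta$. It uses*
$$\widetilde O\!\left(\frac{|S||A|}{(1-\gamma)^8\,\delta^4}\right)$$
*samples. In particular, the dependence on $d$ is polylogarithmic, and no strict feasibility margin is needed.*

## 6 Conclusion

With tolerance $\delta$, many subprocess constraints can hold about $\delta^{-2}$ bits of the past indefinitely. For a fixed discount factor, this quantity is both the logarithm of the planning time and the extra factor in the sample complexity, up to logarithms and arbitrarily small powers of $\delta$.

We have not optimized the dependence on $1-\gamma$, and our sample lower bound does not address growth in $|A|$. The hard instances also make essential use of constraints at very unlikely histories. Scalable methods must therefore exploit further structure in the costs or weaken the requirement at such histories.

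## A Omitted Proofs

### A.1 Proofs in Section 3

**Proof of Lemma 1.** Let $h$ end at $(q,b)$. Write $\overline Y^{\,i}=\sum_a\pi(a\mid h)\,Y(hai)$, summing over actions of positive probability. The Bellman equation reads
$$Y_b(h)=\tfrac\gamma3\big(\overline Y^{\,1}_b+\overline Y^{\,2}_b+\mu(h)\big), \tag{4}$$
$$Y_{b+i}(h)=\tfrac\gamma3\big(\overline Y^{\,1}_{b+i}+\overline Y^{\,2}_{b+i}-\tfrac\gamma3\,\sigma_q\circ\mu(h)\big),\qquad i=1,2. \tag{5}$$

*Part (a).* We first show that $\mu(h)$ can be any vector of Euclidean norm at most $1/2$. The attainable vectors form a compact convex set with support function $\lambda\mapsto\sum_jP_j^q|\langle\lambda,u^j\rangle|$.

Let $\|\lambda\|_2=1$, and let $X=\langle\lambda,u^j\rangle$ for uniform $j$. Four-wise independence gives $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. By Hölder's inequality,
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge1/\sqrt3 .$$
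The support function is thus at least $7/(8\sqrt3)>1/2$, as required.

Now follow the controller's strategy. When the intended register is $x$, randomize at the markets so that $\mu(h)=x/(2\sqrt k)$. The assignment $Y_b(h)=\alpha x$, $Y_{b+1}(h)=Y_{b+2}(h)=0$ is bounded and satisfies (4) and (5). By discounting, it equals the onward value. It meets all the thresholds.

*Parts (b) and (c).* Each test is violated by at most $\delta/\alpha\le\nu$. At $h$ and at each reachable $hai$, the two banks that do not hold the register have $\ell_\infty$-norm at most $\delta$. Put $\bar x^i=\sum_a\pi(a\mid h)\,x(hai)$. Equations (4) and (5) give
$$\big\|\alpha x(h)-\tfrac\gamma3\mu(h)\big\|_\infty\le\tfrac23\delta,\qquad \big\|\alpha\bar x^i-\tfrac\gamma3\sigma_q\circ\mu(h)\big\|_\infty\le\big(\tfrac3\gamma+1\big)\delta .$$
Since $\gamma/(3\alpha)=2\sqrt k$, the first inequality completes (b). Together they give
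$$\|\bar x^i-\sigma_q\circ x(h)\|_\infty\le5\delta/(\gamma\alpha)=\nu .$$
The average of $\psi(x(hai))$ over $a$ is $\psi(\bar x^i)\le\psi(\sigma_q\circ x(h))+\nu$. Some action of positive probability gives at most this average, proving (c). ∎

**Proof of Lemma 2.** We drop $\omega$ and $x$ from the notation. Let $E_i$ be the average error over the positions of $[n]^m$ that agree with $j$ outside the first $i$ axes. Thus $E_0=e_j$ and $E_m=e$.

Average (1), for lines along axis $i+1$, over these positions. This gives $E_i\le16(E_{i+1}+\nu)$, and iterating yields $e_j\le L(e+2\nu)$. The hypothesis gives $e_j\ge1-\nu/2>0$. Since $1/L=4\rho$,
$$e-\rho e_j\ge3\rho\,(1-\nu/2)-2\nu>\rho,$$
where the last step uses (2). ∎

**Proof of Lemma 3.** Choose $j$ with $e_j^\omega(x(h))\ge e^\omega(x(h))$, and put $\psi=e^\omega-\rho\,e_j^\omega$. The linear part of $\psi$ has $\ell_1$-norm below $1$, and $\psi(x(h))\le\rho-\rho^2$.

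Apply Lemma 1(c) along the $t$ sides leading to leaf $j$, and once more at that leaf. We obtain a reachable history at an announcement node with test $ax_j\ge1$, where
$$\psi\le\rho-\rho^2+(t+1)\nu\le\rho .$$
By Lemmas 1(b) and 2, this is impossible if $a=-\omega_j$. Hence $a=\omega_j$, and the test gives $e_j^\omega\le\nu/2$. Therefore $e^\omega\le\rho-\rho^2+(t+2)\nu$ at this history.

Apply Lemma 1(c) once more, now to $e^\omega$. We reach the exit with
$$e^\omega\le\rho-\rho^2+(t+3)\nu\le\rho-2\nu,$$
by (2). ∎

**Proof of Theorem 4.** Pad the number of bits to the form $(n/2)^m$, which increases it by at most a constant factor.

*Construction.* The initial node has the tests $x_j\ge1$ for $j\in[k]$, and leads to the block of the first instruction. Each instruction has its own block, whose exit acts as follows.

- For $\mathsf{flip}(i)$, it has sign vector $\sigma^i$ and leads to the next block.
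- For $\mathsf{read}(i)$, action $a$ leads to a node with the test $ax_i\ge1$. That node leads to the successor block for the bit value encoded by $a$.
- For $\mathsf{choose}$, the action selects the next block.
- For $\mathsf{branch}$, the side selects the next block.
- For $\mathsf{fail}$, it has the test $x_0\le-1$ and loops to itself.

All other sign vectors are all ones. The construction takes polynomial time.

We have $K=k^{1-1/\log_2n}$ and $L=k^{4/\log_2n}$. Also $d=O(k\log k)$ and $\delta_0^{-2}=O(kL^4\log^2k)$. Taking $n$ large in terms of $\eta$ proves item 1.

*Completeness.* Start with the all-ones codeword, follow a winning strategy, and announce all coordinates truthfully. The intended register is always the codeword encoding the current bits, so it passes every test. Lemma 1(a) gives a feasible policy.

*Soundness.* Let $\pi$ be $\delta_0$-feasible. We play the Boolean program while maintaining the following invariant.

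> $(*)$ We hold a reachable history at the root of the current instruction's block with $e^\omega\le\rho$, where $\omega$ encodes the current bits.

At the initial node $e^\omega\le\nu/2$, so $(*)$ holds one step later by Lemma 1(c).

Given $(*)$, Lemma 3 takes us to the exit with $e^\omega\le\rho-2\nu$. The instruction is not $\mathsf{fail}$, because no register satisfies both $x_0\ge-\nu$ and $x_0\le-1+\nu$. At most two applications of Lemma 1(c) now take us to the next block, with error at most $\rho$ throughout:

- For $\mathsf{flip}(i)$, we use $e^{\sigma^i\circ\omega}(\sigma^i\circ x)=e^\omega(x)$.
- For $\mathsf{read}(i)$, Lemma 2 shows that the announced value is correct.
- For $\mathsf{choose}$, the controller makes the move given by the action from Lemma 1(c).
- For $\mathsf{branch}$, we take the side chosen by the adversary.

Thus $(*)$ persists, and the controller wins. ∎

### A.2 Proofs in Section 4

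**Proof of Theorem 5.** We use two classical facts, writing $\ell$ for the input length.

- For a polynomial $F(\ell)\ge\ell$, deterministic time $2^{O(F(\ell))}$ equals alternating space $O(F(\ell))$ (Chandra et al., 1981).
- Some language is decidable in deterministic time $2^{O(\ell)}$ but not in time $2^{o(\ell)}$ (Hartmanis and Stearns, 1965).

We may assume that an alternating machine has one binary tape and at most two choices per step. By adding a step counter, we may also assume that every branch halts.

A machine using $K\ge\ell$ cells then becomes a Boolean program of length $O(K)$. The program first writes the input, and it has a constant number of instructions for each control state and head position. Existential and universal moves become $\mathsf{choose}$ and $\mathsf{branch}$. Rejection becomes $\mathsf{fail}$, and acceptance becomes a self-loop. The controller wins exactly when the machine accepts.

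Theorem 4 now gives EXPTIME-hardness, with $\delta=1/\lceil1/\delta_0\rceil$. Membership follows from Proposition 9.

For the time bound, apply this construction to the language in the second fact, so that $K=O(\ell)$. Add a new initial state whose thresholds all equal $1$. One action moves to the sink with reward $0$, so the instance is feasible. The other enters the simulation with reward $1$.

If the input is accepted, every $(1/2,\delta)$-optimal policy enters with probability at least $1/2$. Otherwise, every $\delta$-feasible policy enters with probability $0$. The initial action distribution therefore decides the language.

Here $|M|=\mathrm{poly}(\ell)$ and $d+\delta^{-2}=O(\ell^{1+\eta})$. The supposed algorithm would thus take time $\exp(\ell^{1-\eta^2}\mathrm{polylog}\,\ell)=2^{o(\ell)}$, a contradiction. ∎

**Proof of Theorem 6.** Fix $n$ large in terms of $\eta$, and take the largest $m$ for which (2) holds. Then $\delta=\Theta(\delta_0)$.

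*The family.* Apply the construction of Theorem 4 to the program in which the adversary decides, for each bit in turn, whether to flip it. In place of a final block, attach a binary tree of depth $6t$ in which the side selects the child. Call its $R=k^6$ leaves *probes*. Every probe leads to a final node that loops to itself. The new nodes carry the common tests and all-ones sign vectors.

The rest of the construction has $O(k^5)$ states, so $|S|=\Theta(R)$. Since $\delta^{-2}\ge kL^4$, we have $d\le\delta^{-2}$ and $|S|\le\delta^{-12}$ for small $\delta$.

Each probe $z$ has an unknown parameter $\omega_z\in C$. Its market distribution is $P^{\omega_z}$, where
$$P^\omega_j=\frac1N\Big(1+\frac{\kappa}{\sqrt k}\langle\omega,u^j\rangle\Big),\qquad \kappa=\frac{9L\nu}{\sqrt k}=\frac{270L\delta}{\gamma^2}.$$
These numbers sum to one because $\omega_0=0$. By (2), $\kappa\sqrt k\le1/256$, so $P_j^\omega\ge7/(8N)$. Hence all instances have the same supports, and all are feasible by Lemma 1(a). Pairwise independence gives
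$$\mathrm{KL}(P^\omega\,\|\,\mathrm{uniform})\le\chi^2(P^\omega\,\|\,\mathrm{uniform})=\kappa^2. \tag{6}$$

*A policy identifies each parameter.* Suppose $\pi$ is $\delta$-feasible in two instances whose parameters at a probe $z$ are $\omega\ne\omega'$.

In the first instance, let the adversary write $\omega$ and then steer to $z$. The invariant $(*)$ and Lemma 1(c) give a reachable history $h$ at $z$ whose register $x$ satisfies $e^\omega(x)\le\rho+6t\nu$.

The history $h$ is also reachable in the second instance, and the numbers $w_j(h)$ depend only on $\pi$. Put $v=\frac1N\sum_jw_j(h)u^j$, and let $\mu,\mu'$ be the values of $\mu(h)$ in the two instances. Since $u_0^j=1$,
$$\mu_0-\mu_0'=\frac{\kappa}{\sqrt k}\langle\omega-\omega',v\rangle .$$
Lemma 1(b) and the test $x_0=0$ give $|\mu_0|,|\mu_0'|\le\nu/\sqrt k$. Therefore
$$\kappa\,\langle\omega-\omega',v\rangle\le2\nu. \tag{7}$$

We now bound the same quantity from below. Let $D$ be the set of positions where $\omega$ and $\omega'$ differ, so $|D|\ge k/L=4\rho k$. Every error $e_j^\omega(x)$ is at least $-\nu/2$, and $\rho\le1/64$. Hence
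$$\sum_{j\in D}e_j^\omega(x)\le k\big(\rho+(6t+1)\nu\big)\le k(\rho+6\rho^2)\le\tfrac9{32}|D| .$$
It follows that
$$\langle\omega-\omega',x\rangle=2\sum_{j\in D}\big(1-2e_j^\omega(x)\big)\ge\tfrac78|D| .$$
Next, $\|\mu-v\|_\infty\le\frac{\kappa}{N\sqrt k}\sum_j|\langle\omega,u^j\rangle|\le\kappa$. By Lemma 1(b),
$$\|2\sqrt k\,v-x\|_\infty\le\nu+2\kappa\sqrt k\le\tfrac3{16}.$$
Consequently $2\sqrt k\,\langle\omega-\omega',v\rangle\ge|D|/2\ge k/(2L)$. This gives $\kappa\langle\omega-\omega',v\rangle\ge9\nu/4$, contradicting (7).

*Counting information.* Draw the parameters independently and uniformly from $C$. Let $\mathcal T$ be the learner's transcript, including its random choices. A successful output determines $\omega_z$, so Fano's inequality gives
$$I(\omega_z;\mathcal T\mid\omega_{-z})\ge(2K/3-1)\ln2 .$$
Expand the left side by the chain rule over queries. A query outside probe $z$ contributes zero. A query at probe $z$, in any bank and with either action, contributes at most $\kappa^2$ by (6). Summing over $z$ gives $T\kappa^2\ge R\,(2K/3-1)\ln2$, and so
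$$T=\Omega\!\left(\frac{|S|\,K}{L^2\delta^2}\right).$$
Finally, $K/L^2=k^{1-9/\log_2n}$ and $\delta^{-2}=O(k^{1+16/\log_2n}\log^2k)$. For large $n$ and small $\delta$, this yields $T\ge|S|\delta^{-4+\eta}$. ∎

### A.3 Proofs in Section 5

**Proof of Lemma 7.** Let $G_\zeta$ consist of all averages of $\lceil2\zeta^{-2}\ln(4(d+1))\rceil$ vectors $\phi(s,a)$, with repetition allowed. Write $v\in\mathcal C$ as the mean of a distribution on these vectors, and sample from it. By Hoeffding's inequality and a union bound over coordinates, the sample average is within $\zeta$ of $v$ with probability at least $1/2$.

Let $\Lambda_\zeta$ consist of all averages of $\lceil2\zeta^{-2}\ln(4|S||A|)\rceil$ signed unit vectors. Every $\lambda$ in the $\ell_1$-ball is a mean of signed unit vectors. The same argument, with a union bound over pairs, gives $\lambda'\in\Lambda_\zeta$ with $|\langle\lambda-\lambda',\phi(s,a)\rangle|\le\zeta$ for all $(s,a)$. This extends to $\mathcal C$ by convexity. ∎

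**Proof of Lemma 8.**

*Part (a).* The support function of $Q_{\tilde p}(W^l;s,a)$ is $\lambda\mapsto\mathbb E_{\tilde p(\cdot\mid s,a)}f_{l,\lambda}$, and likewise for $p$. Replacing $\lambda$ by its approximation in $\Lambda_\xi$ changes $f_{l,\lambda}$ by at most $\xi$. The two support functions therefore differ by at most $5\xi$ on the $\ell_1$-ball. This bounds the Hausdorff distance in $\ell_\infty$.

*Part (b).* We prove the claim for every $W^l$ by induction. It holds for $W^0$ by definition.

Let $g\in G_\xi$ be within $\xi$ of $v\in\mathcal V^\star(s)$, and expand $v$ by the Bellman equation of a feasible policy. Its reachable onward values lie in the sets $\mathcal V^\star(s')$. By Lemma 7 and the induction hypothesis, they are within $\xi$ of points of $W^l(s')$. By Assumption A and the induction hypothesis, every action used is available.

Hence $g$ has a decomposition under $p$ with error at most $2\xi$. By (a), it has one under $\tilde p$ with error at most $7\xi$. So $g\in W^{l+1}(s)$.

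*Part (c).* Consider a controller that stores a target $g\in W(s)$, starting with a target in $W(s_0)$ of largest reward coordinate. It draws $a$ from $\bar\pi$, observes $s'$, and draws the next target $g'$ by the rule for $v_a$. Under the true kernel,
$$\big\|g-\mathbb E[(1-\gamma)\phi(s,a)+\gamma g']\big\|_\infty\le16\xi .$$
Let $\Delta$ be the largest distance between a target and the controller's normalized value from that state and target. Then $\Delta\le16\xi+\gamma\Delta$, so $\Delta\le16H\xi$.

The conditional distribution of the target given a history does not depend on $p$, because the transition probabilities cancel. Averaging over it gives a policy that can be computed without $p$. Its onward value at a history is an average of the controller's values at that state.

By the definition of $W^0$, each normalized constraint is violated by at most $\xi+16H\xi$. By (b), the normalized reward loss has the same bound. Multiplying by $H$ gives at most $17H^2\xi=\delta$. ∎

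**Proof of Proposition 9.** Take $\tilde p=p$, and let $\Gamma$ give the supports. If $W(s_0)=\varnothing$, there is no feasible policy by Lemma 8(b). Otherwise, the convex combinations defining each $v_a$ are rules with mean exactly $v_a$, and Lemma 8(c) applies.

There are at most $|S||G_\xi|+1$ iterations. As in Gan and Mandal (2026), condition (3) is a linear program. Its variables are the $\bar\pi(a)$ and, for each $a$ and $s'$, nonnegative weights on $W^l(s')$ summing to $\bar\pi(a)$. The running time is thus polynomial in $|M|$ and $\exp(O(B/\xi^2))$. ∎

**Proof of Lemma 10.** We use Dudley's entropy bound together with symmetrization and bounded differences (Wainwright, 2019, Chapters 4 and 5), in the following form. Suppose a class of $[-1,1]$-valued functions has a $\zeta$-cover of size $\mathcal N(\zeta)$ in $L_2(\widehat P)$ for every $\widehat P$. Then, with probability $1-\beta'$, its largest deviation is
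$$O\!\left(n_1^{-1/2}\Big(1+\int_{n_1^{-1/2}}^1\sqrt{\ln\mathcal N(\zeta)}\,d\zeta+\sqrt{\ln(1/\beta')}\Big)\right).$$

To cover our class, first replace $\lambda$ by its approximation $\lambda'\in\Lambda_{\zeta/2}$. This changes each function by at most $\zeta/2$ pointwise. For fixed $\lambda'$, the functions decrease pointwise in $l$, so
$$\|f_{l,\lambda'}-f_{l',\lambda'}\|^2_{L_2(\widehat P)}\le2\,\big|\mathbb E_{\widehat P}f_{l,\lambda'}-\mathbb E_{\widehat P}f_{l',\lambda'}\big| .$$
Grouping them by their means gives a $\zeta/2$-cover of size $O(\zeta^{-2})$. Thus $\ln\mathcal N(\zeta)=O(B/\zeta^2)$, and the integral is $O(\sqrt B\ln n_1)$. ∎

**Proof of Theorem 11.** Regard $J+1$ batches for each pair as drawn in advance, and break all ties by a fixed rule. Step 2 is executed at most $|S||A|J+1$ times.

*Each batch is accurate while in use.* Fix a batch. Consider the modified run in which its pair is never declared to fail while that batch is current. The modified run is independent of the batch.

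Apply Lemma 10 to each execution of Step 2 in that run, and take a union bound over executions and batches. For a suitable $n_1=\widetilde O(\xi^{-2})$, the following holds with probability $1-\beta/2$: every batch estimates the mean of every function $f_{l,\lambda}$ in its modified run to within $\xi$.

The actual run generates the same functions as the modified run, up to and including the round in which the batch is discarded. So every batch mean used in the actual run is accurate to within $\xi$. We condition on this event.

*The model becomes faithful.* Consider an update at a pair with true distribution $P$, from model distribution $\tilde P$ to $\tilde P'$. By the accuracy of the batch, $\mathbb E_Pf-\mathbb E_{\tilde P}f>\xi$. Since $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$,
$$\begin{aligned}\mathrm{KL}(P\|\tilde P')-\mathrm{KL}(P\|\tilde P)&=\ln\big(1+\tfrac\xi2\mathbb E_{\tilde P}f\big)-\mathbb E_P\ln\big(1+\tfrac\xi2f\big)\\&\le-\tfrac\xi2\big(\mathbb E_Pf-\mathbb E_{\tilde P}f\big)+\tfrac{\xi^2}4<-\tfrac{\xi^2}4 .\end{aligned}$$
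The divergence is initially at most $\ln|S|$ and stays nonnegative. Hence no pair needs more than $J$ updates, and the algorithm reaches Step 4. At that point no pair fails, so the model is faithful. Since the instance is feasible, Lemma 8(b) gives $W(s_0)\ne\varnothing$.

*The rules are accurate.* The rules $w_\lambda$ are fixed before the samples of Step 4 are drawn. Take
$$n_2=O\big(\xi^{-2}\ln(|S||A|(d+1)|\Lambda_\xi|/\beta)\big)=\widetilde O(\xi^{-4}).$$
By Hoeffding's inequality, all their estimated means are then within $\xi$ of the true means with probability $1-\beta/2$.

If $\lambda'\in\Lambda_\xi$ approximates $\lambda$, then
$$\langle\lambda,w_{\lambda'}(s')\rangle\ge\max_{w\in W(s')}\langle\lambda,w\rangle-2\xi .$$
Comparing support functions, every point of $Q_p(W;s,a)$ is within $2\xi$ of a mixture of the true means. By Lemma 8(a), each $v_a$ is within $7\xi$ of such a mixture, and so within $8\xi$ of a mixture of the estimated means. The mixture chosen in Step 5 therefore has true mean within $9\xi$ of $v_a$. By Lemma 8(c), the returned policy is $(\delta,\delta)$-optimal.

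The total number of samples is at most
$$|S||A|\big((J+1)n_1+n_2\big)=\widetilde O(|S||A|\xi^{-4})=\widetilde O(|S||A|H^8\delta^{-4}).\qquad∎$$
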